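\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Stein factors for holonomic distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability distribution on $\R^d$ is holonomic if it has a maximally overdetermined system of Stein operators with polynomial coefficients. On the real line, one non-zero operator suffices. In every dimension the class contains the generalized hyperbolic distributions and the laws of all polynomials in finitely many normal variables. In this paper, we solve the Stein equation of an arbitrary holonomic system, whatever its order and singularities, up to finitely many correction terms. The solution is bounded in terms of the test function, with a fixed loss of derivatives and of polynomial weight; the constants are not explicit. For targets with moments of all orders we determine the least number of correction terms, and hence a necessary and sufficient condition for none to be needed. We verify this condition for the generalized hyperbolic distributions, for vectors of quadratic Gaussian polynomials and for the third Hermite polynomial of a normal variable.
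\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} 60F05; 60E05; 14P10; 32C38

\section{Introduction}

Stein's method \cite{stein, chen} compares a random variable $W$ with a target $Z$ by means of an operator $\A$ for which $\E[\A f(Z)]=0$ over a large class of functions $f$. For the standard normal target one takes $\A f(x)=f'(x)-xf(x)$. If $f$ solves the Stein equation
\begin{equation}\label{basic}
\A f(x)=h(x)-\E h(Z),
\end{equation}
then $\E h(W)-\E h(Z)=\E[\A f(W)]$. To estimate the last expectation, one needs bounds for $f$ and its derivatives in terms of $h$, which are called Stein factors.

Stein operators with polynomial coefficients are now available for many targets. These include the Pearson family \cite{schoutens}, products of independent random variables \cite{gauntprod, gms}, linear combinations of gamma variables \cite{aaps} and Gaussian polynomials \cite{agg1}. Much less is known about the corresponding Stein equations. General bounds exist for first order operators, for generators of suitable diffusions \cite{gorham}, and for non-local operators attached to self-decomposable laws \cite{ah}. Other targets have been treated individually; see, for example, \cite{gauntvg, dgv, wishart}. In \cite{agg2} it is pointed out that no solution is known for the Stein equation of the third Hermite polynomial of a normal variable.

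The difficulty is already visible at order two. Using a differential equation for the density, Gaunt \cite{gauntgh} obtained the following Stein operator for the generalized hyperbolic (GH) distribution with parameters $\lambda\in\R$, $\alpha>|\beta|$, $\delta>0$ and location $0$:
\begin{align}
\A f(x)&=x(x^2+\delta^2)f''(x)+\big(3\delta^2+2\beta\delta^2x+(2\lambda+4)x^2+2\beta x^3\big)f'(x)\nonumber\\
\label{gh}&\quad+\big(3\beta\delta^2+(4\lambda+\beta^2\delta^2+2)x+(2\lambda+4)\beta x^2-(\alpha^2-\beta^2)x^3\big)f(x).
\end{align}
The leading coefficient vanishes inside the support, and the solution of (\ref{basic}) given in \cite{gauntgh} has a pole there. The treatment of such interior singularities was left open. This raises a general question: when does a Stein operator obtained from a differential equation lead to a Stein equation with regular solutions?

We answer this question for all \emph{holonomic} systems $\A_1,\ldots,\A_q$ of polynomial Stein operators on $\R^d$. These are defined in Section 2; for $d=1$, every non-zero operator is such a system. Suppose that $Z$ has moments of all orders. We show in Theorem \ref{main} that there are Schwartz functions $\varphi_1,\ldots,\varphi_r$, independent of $h$, such that
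\begin{equation}\label{steineq}
\sum_{j=1}^q\A_jf_j(x)=h(x)-\E h(Z)-\sum_{i=1}^rc_i\varphi_i(x)
\end{equation}
has a solution $(f_j,c_i)$ satisfying
\begin{equation}\label{factor}
\sum_j\|f_j\|_{k,a+\kappa}+\sum_i|c_i|\leq C\|h\|_{k+\kappa,a}.
\end{equation}
Here $\|\cdot\|_{k,a}$ measures $k$ derivatives against the weight $(1+|x|^2)^{a/2}$, the integer $k$ is at least the order of the system, and $a$ is sufficiently large. The loss $\kappa$ depends on neither $k$ nor $a$. The least possible value of $r$ is one less than the dimension of the space of rapidly decreasing distributional solutions of the adjoint system. Thus singularities obstruct the Stein equation only by creating further solutions of the adjoint system. A version of the theorem holds without moment assumptions.

It follows that $\E h(W)-\E h(Z)$ is bounded, for smooth $h$, by a constant multiple of the error in the Stein identities plus the $r$ numbers $|\E\varphi_i(W)|$. On the line, the bound holds in total variation if the leading coefficient has no real zero. The correction terms may be needed even when the operator characterises the target (Remark \ref{needed}), but $r=0$ for (\ref{gh}) and for the other examples of Section 3.2. We do not obtain explicit values of $C$ or $\kappa$, so the bounds known for particular targets remain sharper where they apply.

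The connection between Stein operators and holonomic modules was made by Azmoodeh, Gasbarra and Gaunt \cite{agg3}, who studied which operators exist and which are characterising. On the analytic side, finiteness theorems for ordinary differential operators at a singular point go back to Malgrange \cite{malgrange}. That a holonomic system has a finite-dimensional space of tempered solutions is due to Bernstein and Kashiwara; see \cite{agm}. The closest results to ours are the constructibility theorems for tempered solutions in \cite{morando, dk}, which rest on the resolution of turning points by Kedlaya and Mochizuki. A qualitative solvability statement on the Schwartz space can presumably be extracted from them, but as far as we know they do not give a fixed loss as in (\ref{factor}). Our proof does not use them. Its main step is a maximum principle for approximate solutions of linear differential systems with semialgebraic coefficients, which we apply to the Bargmann transform.

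In Section 2, we define holonomic distributions and give examples. Section 3.1 contains the main theorem and its proof. In Section 3.2, we show that no correction terms are needed in several special cases, and in Section 3.3 we deduce approximation bounds. The facts about semialgebraic functions that we use are collected in the Appendix.

\section{The class of holonomic distributions}

Let $D$ be the algebra of differential operators on $\R^d$ with real polynomial coefficients, and let $D_k$ be the span of the $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\leq k$. Write $\Sch$ for the Schwartz space. Let $Z$ be a random vector with law $\mu$ and characteristic function $\widehat\mu$. We call $\A\in D$ a \emph{Stein operator} for $Z$ if $\E[\A f(Z)]=0$ for all $f\in\Sch$. These operators form a right ideal $\mathrm{PSO}(Z)$, which is finitely generated because $D$ is Noetherian \cite{coutinho}.

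Operators $\A_1,\ldots,\A_q$ form a \emph{holonomic system} if the right ideal $I=\sum_j\A_jD$ satisfies
\begin{equation}\label{hol}
\dim D_k/(I\cap D_k)=O(k^d),\quad k\rightarrow\infty.
\end{equation}
We call $Z$ \emph{holonomic} if it has a holonomic system of Stein operators. In that case every finite generating set of $\mathrm{PSO}(Z)$ is such a system. By taking Fourier transforms, $Z$ is holonomic if and only if the distributions $t^\alpha\partial^\beta\widehat\mu(t)$, $|\alpha|+|\beta|\leq k$, span a space of dimension $O(k^d)$.

\vspace{2mm}

\noindent{\bf Univariate distributions.} Let $d=1$ and $0\neq\A\in D_l$. Then $\A D_{k-l}$ has codimension $O(k)$ in $D_k$, so $\A$ alone is a holonomic system. This covers every univariate polynomial Stein operator mentioned in the Introduction.

\vspace{2mm}

\noindent{\bf Multivariate GH distributions.} Let $X$ be standard normal in $\R^d$. Let $V$ be independent of $X$, with density proportional to $v^{\lambda-1}\e^{-(\gamma^2v+\delta^2/v)/2}$ on $(0,\infty)$, where $\gamma,\delta>0$. For $\beta\in\R^d$, the vector $Z=\beta V+\sqrt VX$ has a GH law, and the general case is an affine image of this one. We have
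\begin{equation}\label{ghcf}
\widehat\mu(t)=\frac{\Psi(s(t))}{\Psi(\gamma^2)},\qquad s(t)=\gamma^2+|t|^2-2\ii\beta\cdot t,\qquad \Psi(s)=s^{-\lambda/2}K_\lambda(\delta\sqrt s),
\end{equation}
and the modified Bessel equation gives
\begin{equation}\label{psiode}
4s\Psi''+4(\lambda+1)\Psi'-\delta^2\Psi=0.
\end{equation}
By induction, an operator in $D_k$ maps $\widehat\mu$ to $s^{-k}(P_1\Psi(s)+P_2\Psi'(s))$, where $P_1,P_2$ are polynomials in $t$ of degree at most $3k$. Hence $Z$ is holonomic.

\vspace{2mm}

\noindent{\bf Gaussian polynomials.} Let $Z=P(X)$, where $X$ is standard normal in $\R^m$ and $P:\R^m\rightarrow\R^d$ is polynomial. Then $\widehat\mu(t)$ is a constant multiple of $\int\e^{\ii t\cdot P(x)-|x|^2/2}\dd x$. The integrand generates a holonomic module $M$ whose elements decrease rapidly in $x$. By Bernstein's theorem \cite{bernstein, coutinho}, $M/\sum_i\partial_{x_i}M$ is holonomic in $t$, and so $Z$ is holonomic.

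\section{A Stein equation for holonomic distributions}

\subsection{Solution of the Stein equation}

Write $\br{x}=(1+|x|^2)^{1/2}$. For an integer $k\geq0$ and $a\in\R$, let $C^k_a$ be the space of $f\in C^k(\R^d)$ for which
\[
\|f\|_{k,a}=\max_{|\alpha|\leq k}\sup_{x}\br{x}^{-a}|\partial^\alpha f(x)|<\infty.
\]
Given Stein operators $\A_1,\ldots,\A_q$ for $Z$, with formal transposes $\A_j^*$, set
\begin{align*}
\N&=\{u\in\Sch':\A_1^*u=\cdots=\A_q^*u=0\},\\
\N_{l,a}&=\{u\in\N:\text{$u$ is continuous on $\Sch$ for the norm $\|\cdot\|_{l,a}$}\},\qquad \N_0=\bigcup_l\bigcap_a\N_{l,a}.
\end{align*}
Thus $\N_0$ is the space of rapidly decreasing solutions of the adjoint system. We always have $\mu\in\N$, and $\mu\in\N_0$ if $Z$ has moments of all orders.

\begin{theorem}\label{main}
Let $\A_1,\ldots,\A_q$ be a holonomic system of Stein operators for $Z$, of order at most $k_0$. Then $\N$ is finite-dimensional, and there is an integer $\kappa\geq1$, depending only on the system, for which the following hold.

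(i) Let $\psi_1,\ldots,\psi_s\in\Sch$ be such that no non-zero element of $\N$ annihilates all of them. For $k\geq k_0$ and $a\in\R$, every $h\in C^{k+\kappa}_a$ can be written as
\[
h=\sum_{j=1}^q\A_jf_j+\sum_{i=1}^sc_i\psi_i,
\]
where (\ref{factor}) holds with $C$ independent of $h$.

(ii) Suppose that $Z$ has moments of all orders, and let $r=\dim\N_0-1$. Choose $\varphi_1,\ldots,\varphi_r\in\Sch$ such that the elements of $\N_0$ that annihilate all of them are exactly the multiples of $\mu$. For every $k\geq k_0$ there is $a_k\geq1$ such that, for $a\geq a_k$ and $h\in C^{k+\kappa}_a$, the Stein equation (\ref{steineq}) has a solution satisfying (\ref{factor}), with $C$ independent of $h$.

(iii) The number $r$ in (ii) is the least possible. If fewer than $r$ Schwartz functions are used as correction terms, then for some $k$ and some $h\in C_c^\infty$ the equation has no solution with all $f_j\in\bigcup_aC^k_a$.
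\end{theorem}

The functions $\psi_i$ and $\varphi_i$ exist because $\Sch$ separates the points of $\N$. In particular, if $Z$ has moments of all orders, then the equation $\sum_j\A_jf_j=h-\E h(Z)$ has Stein factors of every order if and only if $\N_0=\R\mu$.

\begin{remark}\label{needed}
\normalfont A characterising operator need not have $r=0$. Take $Z\sim N(0,1)$ and $\A=(\partial-x)^2$. Then $\N=\N_0$ consists of the functions $(c_0+c_1x)\e^{-x^2/2}$. The normal law is the only probability measure among them, but $r=1$. If $W_\theta$ has density proportional to $(1+\theta x)_+\e^{-x^2/2}$, then
\[
\E[\A f(W_\theta)]=(1+o(1))(2\pi)^{-1/2}\theta\e^{-1/(2\theta^2)}f(-1/\theta),\quad\theta\downarrow0,
\]
whereas $\E W_\theta\sim\theta$. Without the correction term, no power of the error in the Stein identity bounds the Wasserstein distance to $Z$.
\end{remark}

The proof of Theorem \ref{main} rests on four lemmas. In the first two, functions are complex-valued, and we use the terminology of the Appendix. A quantity is \emph{controlled} if it is bounded in terms of $m$, $n$ and the complexity of the data. To \emph{decompose} a set is to discard a nowhere dense semialgebraic subset and treat separately each of finitely many cells, as in (A2).

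\begin{lemma}\label{scalar}
Let $\Omega\subset\R^{m-1}\times\R$ be bounded, open and semialgebraic, with coordinates $(\omega,t)$ and fibres $\Omega_\omega$. Let $L=\partial_t^n+\sum_{j<n}a_j\partial_t^j$, $n\geq1$, have semialgebraic coefficients, and let $g>0$ be semialgebraic on $\Omega$. Then $\Omega$ can be decomposed into cells $\Gamma$ with the following property. There are a semialgebraic function $\Phi$ on $\Gamma$, and a set $\mathcal E$ of at most two Nash functions on the base of $\Gamma$ whose graphs lie in $\Omega$, such that
\begin{equation}\label{scalarbd}
|y(t)|\leq\Phi(\omega,t)\bigg(\sup_{\Omega_\omega}\frac{|Ly|}{g}+\sum_{e\in\mathcal E}\sum_{j=0}^n|y^{(j)}(e(\omega))|\bigg)
\end{equation}
for all $(\omega,t)\in\Gamma$ and all $y\in C^\infty(\Omega_\omega)$ for which $\max_{j\leq n}|y^{(j)}|/g$ is bounded. The number of cells and the complexity of $\Gamma$, $\mathcal E$ and $\Phi$ are controlled.
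\end{lemma}

\begin{proof}
\emph{Step 1: approximate factors.} We construct a finite family of monic operators by a variant of the classical splitting procedure for singularly perturbed equations \cite{wasow}. A monic operator $P$ of order $p$ with Nash coefficients can be written uniquely as
\[
P=\nabla^p+\sum_{j=2}^pb_j\nabla^{p-j},\qquad\nabla=\partial_t-\lambda.
\]
Put $\rho=\max_j|b_j|^{1/j}$, with $\rho=0$ if $p=1$. The objects $\lambda$, $\nabla$ and $\rho$ depend on $P$. The \emph{symbol} of $\sum c_j\nabla^j$ is the polynomial $Q(\xi)=\sum c_j\xi^j$, and we denote this operator by $Q(\nabla)$.

After decomposing, the roots of the symbol of $P$ are Nash, and any two of them agree either everywhere or nowhere. Consider each factorisation of the symbol as $Q_1Q_2$, with $Q_1,Q_2$ monic, coprime and of degrees $p_1,p_2\geq1$. Define
\[
P_1^k=Q_1(\nabla)+\sum_{l<k}U_l(\nabla),\qquad P_2^k=Q_2(\nabla)+\sum_{l<k}V_l(\nabla),\qquad E^k=P-P_1^kP_2^k,
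\]
where $U_k,V_k$ are the unique polynomials, of degrees less than $p_1,p_2$, for which $U_kQ_2+Q_1V_k$ is the symbol of $E^k$. This is possible because $E^k$ has order less than $p$. Stopping at $k=p$, we obtain
\begin{equation}\label{split}
P=P_1P_2+E.
\end{equation}
Start with $P=L$ and repeat the construction for all the operators $P_1,P_2$ that arise. The orders decrease, so we obtain a family $\mathcal P$ whose size is bounded in terms of $n$. Let $\mathcal F$ consist of $g$, the $a_j$, all the $b_j$, and the coefficients of all the $Q_i$, $U_k$ and $V_k$. After decomposing, we may assume that $\Omega$ is a cell on which all these functions are Nash.

\emph{Step 2: logarithmic derivatives.} Let $v\not\equiv0$ be a member of $\mathcal F$ or one of its first $n$ derivatives in $t$. By (A3), $R(\omega,t,v)=0$ for an irreducible polynomial $R$. The leading coefficient, constant coefficient and discriminant of $R$ in its last variable are non-zero polynomials in $(\omega,t)$. Let $\Pi$ be the product of these polynomials over all $v$, and discard the $\omega$ for which $\Pi(\omega,\cdot)\equiv0$. Call the real parts of the complex zeros of $\Pi(\omega,\cdot)$, together with the endpoints of $\Omega_\omega$, the \emph{break points}. Let $\ell(\omega,t)$ be the distance from $t$ to the nearest break point, and consider points where $\ell>0$.

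The function $v(\omega,\cdot)$ extends holomorphically and without zeros to the complex disc of centre $t$ and radius $\ell$. Unless it is constant, it takes each value at most $\deg R$ times there. The image of $\log v$ therefore contains no disc of radius greater than $\pi\deg R$. By Bloch's theorem \cite[Chapter XII]{conway}, this image contains a disc of radius $\ell|\partial_tv/v|/72$. Hence there is a controlled integer $K\geq1$ such that
\begin{equation}\label{logder}
|\partial_t^iv|\leq(K/\ell)^i|v|,\qquad v\in\mathcal F,\quad 0\leq i\leq n.
\end{equation}
The function $\ell$ and the constant $K$ are now fixed, and are not changed by later decompositions.

\emph{Step 3: the remainder.} Let $P\in\mathcal P$ and consider a point at which $\rho\ell\geq1$. Put $\theta=(\rho\ell)^{-1}$. The roots of the symbol have sum zero, and their largest modulus lies between $\rho/p$ and $2\rho$. Their diameter is therefore at least $\rho/p$, so they can be divided into two non-empty groups at distance at least $\rho/p^2$ from each other. Call the corresponding factorisation \emph{separated}. We claim that its remainder $E=\sum_{j<p}e_j\nabla^j$ satisfies
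\begin{equation}\label{rem}
|e_j|\leq C\theta^{p+1}\rho^{p-j}=C\theta\ell^{-p}\rho^{-j}.
\end{equation}
For the rest of this proof, $C$ depends only on $n$ and $K$.

Say that $\sum c_j\nabla^j$ is $O_s(\eta)$ if $|c_j|\leq C\eta\rho^{s-j}$ for all $j$. Suppose that $T$ is $O_s(\eta)$, and that $T'$ is $O_{s'}(\eta')$ and has coefficients in $\mathcal F$. Since $\nabla\circ c=c\nabla+\partial_tc$, the bound (\ref{logder}) shows that $TT'$ is $O_{s+s'}(\eta\eta')$. It also shows that $TT'$ differs by $O_{s+s'}(\theta\eta\eta')$ from the operator whose symbol is the product of the two symbols.

Now $Q_i(\nabla)$ is $O_{p_i}(1)$, so $E^0$ is $O_p(\theta)$. Suppose that $E^l$ is $O_p(\theta^{l+1})$ for $l\leq k$. After rescaling $\xi$ by $\rho$, the polynomials $Q_1,Q_2$ have bounded coefficients and a resultant bounded away from zero. Hence $U_l(\nabla)$ is $O_{p_1}(\theta^{l+1})$ and $V_l(\nabla)$ is $O_{p_2}(\theta^{l+1})$ for $l\leq k$. Omitting the argument $\nabla$, we have the operator identity
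\[
E^{k+1}=(E^k-U_kQ_2-Q_1V_k)-\sum_{l<k}(U_kV_l+U_lV_k)-U_kV_k,
\]
and each of the three terms is $O_p(\theta^{k+2})$. This proves (\ref{rem}).

\emph{Step 4: a weighted estimate.} Let $B\geq\max(n,2K)$ be an integer, to be chosen in terms of $n$ and $K$. Decompose so that $\ell=|t-c(\omega)|>0$ on each cell, for a single break point $c(\omega)$. At a given point, each $P\in\mathcal P$ satisfies $|\tau+(t-c)\re\lambda|<5B$ for at most one $\tau\in\{10B,20B,\ldots,10(|\mathcal P|+1)B\}$. After decomposing again, we may therefore assume the following on each cell $\Gamma$.
\begin{itemize}
\item[(a)] For one such $\tau$, we have $|\sigma+(t-c)\re\lambda|\geq4B$ for all $P\in\mathcal P$ and $\sigma\in[\tau,\tau+n]$.
\item[(b)] For each $P\in\mathcal P$, either $\rho\ell\leq B$ throughout, or $\rho\ell>B$ throughout and one fixed factorisation is separated throughout.
\item[(c)] Each endpoint of the fibre $J=\Gamma_\omega$ equals $c(\omega)$ either for all $\omega$ or for none.
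\end{itemize}
Fix $\omega$ and write $|y|_\sigma=\sup_J\ell^\sigma|y|$. We prove, by induction on the order $p$ of $P\in\mathcal P$, that
\begin{equation}\label{carleman}
|y|_\sigma\leq\tfrac12|Py|_{\sigma+p},\qquad y\in C_c^\infty(J),\quad\tau\leq\sigma\leq\tau+n-p.
\end{equation}

At a positive maximum of $\ell^\sigma|y|$ we have $\re(\nabla y/y)=-\sigma/(t-c)-\re\lambda$. Thus (a) gives $|y|_\sigma\leq(4B)^{-1}|\nabla y|_{\sigma+1}$ for all $\sigma\in[\tau,\tau+n]$. Suppose first that $\rho\ell\leq B$, which includes the case $p=1$. Then $|b_j\nabla^{p-j}y|_{\sigma+p}\leq4^{-j}|\nabla^py|_{\sigma+p}$, and so
\[
|Py|_{\sigma+p}\geq\tfrac12|\nabla^py|_{\sigma+p}\geq2|y|_\sigma.
\]

Suppose next that $\rho\ell>B$, and put $N_j=|\rho^{-j}\nabla^jy|_\sigma$. Fix $t_0\in J$, write $\rho_0=\rho(t_0)$, and let $v(t)=y(t)\exp(-\int_{t_0}^t\lambda)$, extended by zero outside $J$. By (a), the function $\ell^\sigma\exp(\int_{t_0}^t\re\lambda)$ is monotone on $J$. Let $J_0$ be the interval of length $1/\rho_0$ that starts at $t_0$ and runs in the direction in which this function increases. Then
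\[
\ell(t_0)^\sigma|v^{(j)}(t)|\leq\ell(t)^\sigma|\nabla^jy(t)|,\qquad t\in J_0\cap J,
\]
with equality at $t_0$. By (\ref{logder}), $1/\rho$ is Lipschitz on $J$ with constant $K/B\leq1/2$, so $\rho\leq2\rho_0$ on $J_0\cap J$. For $j<p$ and $\eta>0$, the usual interpolation inequality on an interval gives
\[
\rho_0^{-j}|v^{(j)}(t_0)|\leq\eta\rho_0^{-p}\sup_{J_0}|v^{(p)}|+C_{n,\eta}\sup_{J_0}|v|.
\]
Therefore $N_j\leq2^p\eta N_p+C_{n,\eta}N_0$. Also $N_p\leq|Py|_{\sigma+p}+\sum_{j<p}N_j$, because $\rho^{-1}\leq\ell$. Taking $\eta$ small, we obtain $\max_{j<p}N_j\leq C(|y|_\sigma+|Py|_{\sigma+p})$.

Now apply the induction hypothesis to $P_2$ and then to $P_1$, and use (\ref{split}) and (\ref{rem}):
\[
|y|_\sigma\leq\tfrac14|P_1P_2y|_{\sigma+p}\leq\tfrac14|Py|_{\sigma+p}+\frac CB\big(|y|_\sigma+|Py|_{\sigma+p}\big).
\]
The constant $C$ does not depend on $B$ or $\tau$. Choosing $B\geq8C$ proves (\ref{carleman}).

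\emph{Step 5: boundary values.} Let $\mathcal E$ consist of the endpoints of $J$ other than $c$. At these endpoints $\ell>0$, so they lie in $\Omega_\omega$. Given $y$ as in the statement, let
\[
\pi=\sum_{e\in\mathcal E}\sum_{j=0}^ny^{(j)}(e)\pi_{e,j}
\]
be the Hermite interpolation polynomial that agrees with $y$ to order $n$ on $\mathcal E$, and put $y_0=y-\pi$. Let $\chi_\eta$ be a cutoff function on $J$ that vanishes within $\eta$ of the endpoints, equals $1$ beyond distance $2\eta$, and satisfies $\chi_\eta^{(i)}=O(\eta^{-i})$.

Near an endpoint in $\mathcal E$, the commutator $[L,\chi_\eta]y_0$ is $O(\eta)$. If $c$ is an endpoint, integration of (\ref{logder}) shows that $g$ and the $a_j$ are $O(\ell^{-K})$ near $c$. The commutator is then $O(\eta^{-n-2K})$, on a set where $\ell\leq2\eta$. Since $\tau>2K$, it follows that $|[L,\chi_\eta]y_0|_{\tau+n}\rightarrow0$. Applying (\ref{carleman}) to $\chi_\eta y_0$ and letting $\eta\rightarrow0$ gives $|y_0|_\tau\leq|Ly_0|_{\tau+n}$. Hence (\ref{scalarbd}) holds with
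\[
\Phi=\ell^{-\tau}\Big(|g|_{\tau+n}+\sum_{e,j}|L\pi_{e,j}|_{\tau+n}\Big)+\sum_{e,j}|\pi_{e,j}|.
\]
The suprema here are finite because $\tau>K$, and they are semialgebraic in $\omega$ by (A1). The integers $K$, $B$ and $\tau$ are controlled, and we have used (A1)--(A3) a controlled number of times. This gives the last assertion of the lemma.
\end{proof}

The next lemma is the maximum principle. It bounds an approximate solution of a system by the error in the system and the values of the solution at finitely many points.

\begin{lemma}\label{system}
Let $\Omega\subset\R^m$ be open and semialgebraic, let $M_1,\ldots,M_m$ be $n\times n$ matrices of Nash functions on $\Omega$, and let $g>0$ be semialgebraic. There are a finite set $S\subset\Omega$ and a semialgebraic function $\Phi$ of controlled complexity, defined on a dense open set $\Omega'\subset\Omega$, with the following property. If $Y:\Omega\rightarrow\C^n$ is smooth, $|Y|/g$ is bounded, and the functions $G_i=\partial_iY-M_iY$ satisfy $|\partial^\alpha G_i|\leq\varepsilon g$ for all $i$ and $|\alpha|<n$, then
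\[
|Y|\leq\Phi\cdot\Big(\varepsilon+\sum_{z\in S}|Y(z)|\Big)\quad\text{on }\Omega'.
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. The change of variables $z_i\mapsto z_i/\br{z_i}$ preserves the form of the hypotheses, so we may assume that $\Omega$ is bounded. Write $z=(\omega,t)$.

Let $y=r_0Y$ be a component of $Y$, where $r_0$ is a coordinate row vector, and put $r_{j+1}=\partial_tr_j+r_jM_m$. Then $\partial_t^jy-r_jY$ is a linear combination, with Nash coefficients, of the components of $\partial_t^lG_m$, $l<j$. Let $p\leq n$ be the first index for which $r_p$ lies in the span of $r_0,\ldots,r_{p-1}$. After decomposing, $p$ is constant. The linear relation then gives a monic operator $L$ in $t$, of order $p\geq1$ and with semialgebraic coefficients, and a semialgebraic $g_1>0$, such that
\[
|Ly|\leq\varepsilon g_1,\qquad|\partial_t^jy|\leq g_1\cdot(\varepsilon+|Y|/g),\quad j\leq p.
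\]
Neither $L$ nor $g_1$ depends on $Y$. By Lemma \ref{scalar}, on each cell of a further decomposition, $|y(\omega,t)|$ is at most a semialgebraic function times $\varepsilon+\sum_{e\in\mathcal E}|Y(\omega,e(\omega))|$.

The function $Y_e(\omega)=Y(\omega,e(\omega))$ satisfies
\[
\partial_iY_e-(M_i+(\partial_ie)M_m)Y_e=G_i+(\partial_ie)G_m,\qquad i<m,
\]
where the $M_i$ and $G_i$ are evaluated on the graph of $e$. By the chain rule, $Y_e$ satisfies the hypotheses of the lemma on the base of the cell, with a new $g$ and with data of controlled complexity. Apply the induction hypothesis to each $Y_e$, and let $S$ consist of the resulting points on all the graphs, for all components of $Y$.
\end{proof}

We now return to the holonomic system. For a tempered distribution $u$ and $\zeta=x+\ii\xi\in\C^d$, put
\[
F_u(\zeta)=u\big(y\mapsto\e^{\zeta\cdot y-|y|^2/2}\big),\qquad Tu(x,\xi)=\e^{-|x|^2/2}F_u(\zeta)=u\big(y\mapsto\e^{\ii\xi\cdot y-|y-x|^2/2}\big).
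\]
Up to normalisation, these are the Bargmann transform and the short-time Fourier transform \cite{groch}. The function $F_u$ is entire and determines $u$. For $a,b\in\R$, let
\[
[u]_{a,b}=\sup_{x,\xi}\br{x}^a\br{\xi}^b|Tu(x,\xi)|,
\]
which is finite for $u\in\Sch$.

\begin{lemma}\label{apriori}
The space $\N$ is finite-dimensional. Moreover, there is an integer $\kappa_0\geq0$ such that, for all $a,b\in\R$, there are a constant $C$ and finitely many real $\chi_i\in\Sch$ with
\begin{equation}\label{ap}
[u]_{a-\kappa_0,b-\kappa_0}\leq C\Big(\sum_j[\A_j^*u]_{a,b}+\sum_i\Big|\int u\chi_i\Big|\Big)
\end{equation}
for all complex-valued $u\in\Sch$.
\end{lemma}

\begin{proof}
We have $F_{y_iu}=\partial_iF_u$ and $F_{(y_i-\partial_i)u}=\zeta_iF_u$. This correspondence is an automorphism of $D$ that preserves each $D_k$. Thus $F_{\A_j^*u}=L_jF_u$, where the left ideal $\sum_jDL_j$ satisfies (\ref{hol}).

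We use the elimination argument of \cite{zeil}. For fixed $i$, the number of monomials $\zeta^\alpha\partial_i^l$ in $D_k$ is of order $k^{d+1}$. Some non-zero combination of them therefore lies in the ideal:
\[
R_i=\sum_{l=0}^np_{i,l}(\zeta)\partial_i^l=\sum_jB_{ij}L_j,\qquad p_{i,n}\neq0,\quad B_{ij}\in D.
\]
After multiplying on the left by powers of $\partial_i$, we may take the same $n\geq1$ for all $i$. Put $p=\prod_ip_{i,n}$ and $\Omega=\{p\neq0\}\subset\C^d$, and let $\mathbf F$ be the vector of the derivatives $\partial^\alpha F_u$, $\alpha\in\{0,\ldots,n-1\}^d$. Divide $R_iF_u$ by $p_{i,n}$ and differentiate in the variables other than $\zeta_i$. This gives
\begin{equation}\label{pfaff}
\partial_i\mathbf F=N_i\mathbf F+H_i\quad\text{on }\Omega,
\end{equation}
where $N_i$ is a rational matrix without poles in $\Omega$, and each entry of $H_i$ is zero or of the form $\partial^\alpha(p_{i,n}^{-1}\sum_jB_{ij}F_{\A_j^*u})$. If $u\in\N$, then $H_i=0$. As $\Omega$ is connected, $\mathbf F$ is then determined by its value at one point, and so $\dim\N\leq n^d$.

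Now let $u\in\Sch$. Identify $\zeta$ with $z=(x,\xi)\in\R^{2d}$, and put $w=\br{x}^a\br{\xi}^b$ and $Y=w\e^{-|x|^2/2}\mathbf F$. By (\ref{pfaff}),
\begin{align*}
\partial_{x_i}Y-\big(N_i-x_i+ax_i\br{x}^{-2}\big)Y&=w\e^{-|x|^2/2}H_i,\\
\partial_{\xi_i}Y-\big(\ii N_i+b\xi_i\br{\xi}^{-2}\big)Y&=\ii w\e^{-|x|^2/2}H_i.
\end{align*}
The numbers $a$ and $b$ enter the matrices only as coefficients. \emph{The complexity of this system is therefore bounded independently of $a$ and $b$.}

Cauchy's inequality on polydiscs of radius $1/\br{x}$ gives
\[
w\e^{-|x|^2/2}|\partial^\alpha F_v|\leq C_{\alpha,a,b}\br{x}^{|\alpha|}[v]_{a,b},\qquad v\in\Sch.
\]
Hence Lemma \ref{system} applies with $g=\br{z}^l(1+|p|^{-1})^l$, for an integer $l$ independent of $a$ and $b$, and with $\varepsilon=C\sum_j[\A_j^*u]_{a,b}$. Each component of $Y$ at a point of $S$ is the integral of $u$ against a Schwartz function. Let the $\chi_i$ be the real and imaginary parts of these functions, and let $\Theta$ be the expression in parentheses in (\ref{ap}). Lemma \ref{system} and (\ref{loj}) give
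\begin{equation}\label{ae}
w(z)\e^{-|x|^2/2}|F_u(z)|\leq C\Theta\frac{\br{z}^{\kappa_0}}{|Q(z)|}\quad\text{for almost every }z,
\end{equation}
where $Q$ is a non-zero polynomial independent of $u$, and $\kappa_0$ is independent of $u$, $a$ and $b$.

It remains to remove $Q$. We may assume that $\Theta>0$, since otherwise $F_u=0$. Let $X$ be standard normal in $\R^{2d}$. By symmetry and unimodality, $\E\log|X_1-c|\geq\E\log|X_1|>-\infty$ for all $c\in\C$. Factorise $Q$ in one variable, take the expectation in that variable, and repeat with the leading coefficient. This shows that $\E\log|Q(z+X)|$ is bounded below uniformly in $z$. Since $\log|F_u|$ is subharmonic, (\ref{ae}) now gives, for every $z$,
\[
\log|F_u(z)|\leq\E\log|F_u(z+X)|\leq C+\log\Theta+\tfrac12|x|^2+\kappa_0\log\br{z}-\log w(z).
\]
As $\br{z}\leq\br{x}\br{\xi}$, this is (\ref{ap}).
\end{proof}

\begin{lemma}\label{dual}
Let $\kappa=\kappa_0+d+1$, $k\geq k_0$ and $a\in\R$.

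(i) There are finitely many $\chi_i\in\Sch$ such that every $h\in C^{k+\kappa}_a$ can be written as $h=\sum_j\A_jf_j+\sum_ic_i\chi_i$, where (\ref{factor}) holds.

(ii) Every $\psi\in\Sch$ that is annihilated by $\N_{k+\kappa,a}$ belongs to $\sum_j\A_jC^k_{a+\kappa}$.
\end{lemma}

\begin{proof}
(i) Integration by parts gives $|Th(x,\xi)|\leq C\|h\|_{k+\kappa,a}\br{x}^a\br{\xi}^{-k-\kappa}$. By Parseval's identity in $\xi$, for $u\in\Sch$ the integral $\int uh$ is a constant multiple of $\iint Tu(x,\xi)Th(x,-\xi)\dd\xi\dd x$. Therefore, by Lemma \ref{apriori},
\begin{align*}
\Big|\int uh\Big|&\leq C\|h\|_{k+\kappa,a}[u]_{a+\kappa-\kappa_0,-k-\kappa_0}\\
&\leq C\|h\|_{k+\kappa,a}\Big(\sum_j[\A_j^*u]_{a+\kappa,-k}+\sum_i\Big|\int u\chi_i\Big|\Big).
\end{align*}
Put $w=\br{x}^{a+\kappa}\br{\xi}^{-k}$. The functions $wT(\A_j^*u)$ are continuous and vanish at infinity. By the Hahn--Banach and Riesz theorems, there are complex measures $m_j$ on $\R^{2d}$ and numbers $c_i$, with total variations and moduli at most $C\|h\|_{k+\kappa,a}$, such that
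\[
\int uh=\sum_j\int wT(\A_j^*u)\dd m_j+\sum_ic_i\int u\chi_i,\qquad u\in\Sch.
\]
Define
\[
f_j(y)=\int\br{x}^{a+\kappa}\br{\xi}^{-k}\e^{\ii\xi\cdot y-|y-x|^2/2}\dd m_j(x,\xi).
\]
The derivatives in $y$ of the integrand, up to order $k$, are bounded by $C\br{y}^{a+\kappa}$. Thus $\|f_j\|_{k,a+\kappa}\leq C\|h\|_{k+\kappa,a}$. By Fubini's theorem, $\int wT(\A_j^*u)\dd m_j=\int f_j\A_j^*u=\int u\A_jf_j$. Since $u$ is arbitrary, (i) follows on taking real parts.

(ii) Let $H=\Sch\cap\sum_j\A_jC^k_{a+\kappa}$, and let $u$ be any linear functional on $\Sch$ that vanishes on $H$. For $h\in\Sch$, part (i) gives $h-\sum_ic_i\chi_i\in H$, so that
\[
|u(h)|=\Big|\sum_ic_iu(\chi_i)\Big|\leq C_u\|h\|_{k+\kappa,a}.
\]
Also $u$ vanishes on each $\A_j\Sch$. Hence $u\in\N_{k+\kappa,a}$, and so $u(\psi)=0$. As this holds for every such $u$, we have $\psi\in H$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{main}.} Finite-dimensionality is part of Lemma \ref{apriori}. We take $\kappa$ as in Lemma \ref{dual}.

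\emph{Part (i).} The $\psi_i$ span the dual of $\N$. Each function $\chi_i$ in Lemma \ref{dual}(i) is therefore a linear combination of $\psi_1,\ldots,\psi_s$ plus a function annihilated by $\N$. The latter lies in $\sum_j\A_jC^k_{a+\kappa}$, by Lemma \ref{dual}(ii). Substituting these finitely many representations into Lemma \ref{dual}(i) proves the claim.

\emph{Part (ii).} Every element of $C^l_a$ is a limit of functions in $C_c^\infty$ for the norm $\|\cdot\|_{l,a+1}$. Hence each $u\in\bigcap_a\N_{l,a}$ extends by continuity to $\bigcup_aC^l_a$, and
\begin{equation}\label{extend}
u(\A_jf)=0,\qquad f\in\textstyle\bigcup_aC^{l+k_0}_a.
\end{equation}
For $u=\mu$ we may take $l=0$.

The finite-dimensional spaces $\N_{k+\kappa,a}$ decrease as $a$ increases. They are thus constant for $a\geq a_k$, say, and are then contained in $\N_0$. Choose $\varphi_0\in\Sch$ with $\E\varphi_0(Z)=1$. No non-zero element of $\N_0$ annihilates all of $\varphi_0,\ldots,\varphi_r$. For $a\geq a_k$, the argument of part (i) therefore gives
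\[
h-\E h(Z)=\sum_j\A_jf_j+\sum_{i=0}^rc_i\varphi_i,
\]
together with (\ref{factor}), since $\|h-\E h(Z)\|_{k+\kappa,a}\leq C\|h\|_{k+\kappa,a}$. Integrating against $\mu$ and using (\ref{extend}) shows that $c_0=0$.

\emph{Part (iii).} Given fewer than $r$ correction terms, there is a non-zero $u\in\N_0$ that annihilates all of them and the constant function $1$, because $\dim\N_0=r+1$. Choose $l$ with $u\in\bigcap_a\N_{l,a}$, and $h\in C_c^\infty$ with $u(h)\neq0$. A solution with $k=l+k_0$ would contradict (\ref{extend}). \hfill$\square$

\subsection{Special cases of the holonomic Stein equation}

In each of the following cases we show that $r=0$, so that the Stein equation has a solution satisfying (\ref{factor}) without correction terms. It is often convenient to use Fourier transforms. If $u\in\N_0$, then $\widehat u(t)=u(\e^{\ii t\cdot x})$ is smooth and has polynomial growth. It also satisfies the differential equations for $\widehat\mu$ that correspond to the $\A_j$. Hence $r=0$ if the multiples of $\widehat\mu$ are the only smooth solutions of these equations with polynomial growth. Conditions of this kind were used in \cite{agg2} to prove characterisations; by Theorem \ref{main}, this one also yields Stein factors.

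\vspace{2mm}

\noindent{\bf GH distribution.} Let $\A$ be the operator (\ref{gh}), let $p$ be the GH density, and put $\nu=\lambda-1/2$ and $R=\sqrt{\delta^2+x^2}$. On either half-line, the solutions of $\A^*u=0$ are spanned by $\e^{\beta x}R^\nu K_\nu(\alpha R)$ and $\e^{\beta x}R^\nu I_\nu(\alpha R)$; see \cite[Lemma 3.2 and Corollary 3.3]{gauntgh}. The first is a multiple of $p$. The second is not tempered, because $\alpha>|\beta|$. Writing $\mathbf 1_+$ for the Heaviside function, every $u\in\N$ is therefore of the form
\[
u=cp+c_0p\mathbf 1_++\sum_{j=1}^lc_j\mathbf 1_+^{(j)}.
\]
The operator $\A^*$ equals $\delta^2(x\partial^2-\partial)$ plus polynomial multiples of $x^3\partial^2$, $x\partial$ and $1$. These last three do not increase the order of a singularity at $0$, whereas
\[
(x\partial^2-\partial)\mathbf 1_+^{(j)}=-(j+2)\mathbf 1_+^{(j+1)},\qquad j\geq0.
\]
Since $p(0)>0$, inspection of the most singular term shows that every $c_j$ vanishes. Thus $\N=\R\mu$. The pole found in \cite{gauntgh} belongs to the particular solution chosen there, and another solution is regular at the origin.

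\vspace{2mm}

\noindent{\bf Multivariate GH distributions.} Let $Z$ be as in (\ref{ghcf}), and let the $\A_j$ generate $\mathrm{PSO}(Z)$. Put $s_j=\partial_js$ and $\mathcal D_j=s_j^{-1}\partial_j$. By (\ref{psiode}), $\widehat\mu$ satisfies the polynomial differential equations
\[
(s_j\partial_k-s_k\partial_j)v=0,\qquad s_j^3\big(4s\mathcal D_j^2+4(\lambda+1)\mathcal D_j-\delta^2\big)v=0,
\]
and hence so does $v=\widehat u$ for $u\in\N_0$. Where $s_j\neq0$, these equations express all first derivatives of the pair $(v,\partial_jv)$ linearly in terms of that pair. On each component of $\{t:(s_1,\ldots,s_d)\neq0\}$, the function $v$ is therefore a linear combination of $\Psi(s)$ and $s^{-\lambda/2}I_\lambda(\delta\sqrt s)$. This set omits at most the origin, so its components are unbounded. The second function grows exponentially and cannot occur. By continuity at the origin, $v$ is a multiple of $\widehat\mu$.

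\vspace{2mm}

\noindent{\bf Quadratic Gaussian polynomials.} Let $Z_j=X^\top Q_jX+l_j\cdot X+c_j$, $j=1,\ldots,d$, where $X$ is standard normal in $\R^m$ and the $Q_j$ are symmetric. Let the $\A_j$ generate $\mathrm{PSO}(Z)$. With $M=\mathrm{Id}-2\ii\sum_jt_jQ_j$ and $l=\sum_jt_jl_j$, we have
\[
\widehat\mu(t)=(\det M)^{-1/2}\exp\big(\ii c\cdot t-\tfrac12l^\top M^{-1}l\big).
\]
This function has no real zeros, and its logarithmic derivatives are rational. For $u\in\N_0$, the smooth function $\widehat u/\widehat\mu$ therefore has zero gradient on a dense set, and is constant.

\vspace{2mm}

\noindent{\bf The third Hermite polynomial.} Let $Z=X^3-3X$, where $X\sim N(0,1)$. Completing the cube gives, for $t>0$,
\[
\widehat\mu(\pm t)=\sqrt{2\pi}\,(3t)^{-1/3}\exp\Big(\frac1{108t^2}-\frac12\Big)\mathrm{Ai}(\eta(t)),\qquad\eta(t)=(3t)^{-1/3}\Big(\frac1{12t}-3t\Big).
\]
We have $\eta'<0$, and both $\eta''/\eta'$ and $\eta(\eta')^2$ are rational. Airy's equation thus gives a second order equation for $\widehat\mu$ with rational coefficients. It is invariant under $t\mapsto-t$ and has no real singular point other than $0$. Clearing denominators gives a Stein operator $\A$ with quadratic coefficients; compare \cite{agg1, agg2}. A second solution is obtained by replacing $\mathrm{Ai}$ with $\mathrm{Bi}$, and it is unbounded as $t\rightarrow0$. Every smooth solution is therefore a multiple of $\widehat\mu$ on each half-line, and by continuity on $\R$. Thus $r=0$ for $\A$.

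\subsection{Applications of Theorem \ref{main}}

Let the coefficients of the $\A_j$ have degree at most $m_0$. For a random vector $W$ with $\E\br{W}^{b+m_0}<\infty$, define the Stein discrepancy
\[
\Delta_{k,b}(W)=\max_j\sup\big\{|\E[\A_jf(W)]|:\|f\|_{k,b}\leq1\big\}.
\]
When $Z$ has moments of all orders, we also put
\[
\varepsilon_{k,b}(W)=\Delta_{k,b}(W)+\sum_{i=1}^r|\E\varphi_i(W)|.
\]
The sum is empty in all the cases of Section 3.2. The constants below do not depend on $W$ or $h$.

\begin{corollary}\label{smooth}
Let $\A_1,\ldots,\A_q$ be a holonomic system of Stein operators for $Z$, and let $k\geq k_0$.

(i) For every $W$ and every $h\in C^{k+\kappa}_{-m_0-\kappa}$,
\[
|\E h(W)-\E h(Z)|\leq C\|h\|_{k+\kappa,-m_0-\kappa}\Big(\Delta_{k,-m_0}(W)+\sum_{i=1}^s|\E\psi_i(W)-\E\psi_i(Z)|\Big).
\]

(ii) Suppose that $Z$ has moments of all orders. Let $b=a_k+\kappa$ and $\E\br{W}^{b+m_0}<\infty$. Then
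\[
|\E h(W)-\E h(Z)|\leq C\|h\|_{k+\kappa,1}\,\varepsilon_{k,b}(W),\qquad h\in C^{k+\kappa}_1.
\]
If $\varepsilon_{k,b}(W)\leq1$, the Wasserstein distance satisfies $d_{\mathrm W}(W,Z)\leq C\varepsilon_{k,b}(W)^{1/(k+\kappa)}$.
\end{corollary}

\begin{proof}
Take expectations in parts (i) and (ii) of Theorem \ref{main}. In (i), the identity $\E[\A_jf_j(Z)]=0$ follows by truncation, smoothing and dominated convergence. For the last bound, let $h$ be $1$-Lipschitz with $h(0)=0$, and let $h_\eta$ be its mollification at scale $\eta\leq1$. Then $|h-h_\eta|\leq\eta$ and $\|h_\eta\|_{k+\kappa,1}\leq C\eta^{1-k-\kappa}$. It remains to optimise over $\eta$.
\end{proof}

On the real line, the loss of derivatives is confined to the real singular points of the operator.

\begin{corollary}\label{tv}
Let $d=1$, let $Z$ have moments of all orders, and let $\A=\sum_{j=0}^np_j(x)\partial^j$ be a Stein operator for $Z$ of order $n\geq1$. Let $I\subset\R$ be a closed set containing no zero of $p_n$. There are $b$ and $C$ such that, whenever $\E\br{W}^{b+m_0}<\infty$,
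\[
|\mathbb P(W\in B)-\mathbb P(Z\in B)|\leq C\varepsilon_{n,b}(W)\quad\text{for all Borel sets }B\subset I.
\]
In particular, if $p_n$ has no real zero, then $d_{\mathrm{TV}}(W,Z)\leq C\varepsilon_{n,b}(W)$.
\end{corollary}

\begin{proof}
Let $I'$ be a closed neighbourhood of $I$ that contains no zero of $p_n$. It suffices to consider continuous test functions $h$ that vanish outside $I'$ and satisfy $|h|\leq1$. For $y\in I'$, let $G(\cdot,y)$ be the local solution of $\A G=0$ whose derivatives at $y$ of order less than $n-1$ vanish, and whose derivative of order $n-1$ is $1/p_n(y)$. Put $\ell(y)=c\br{y}^{-m_0}$ with $c>0$ small. By Gronwall's inequality and the equation, each $x$-derivative of $G(x,y)$ is bounded by a polynomial in $|y|$ for $|x-y|\leq\ell(y)$. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$, and set
\[
f_0(x)=\int_{-\infty}^xG(x,y)\chi\Big(\frac{x-y}{\ell(y)}\Big)h(y)\dd y.
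\]
Then $f_0\in C^n$ and $\A f_0=h+h_1$, where $h_1$ is obtained by applying $\A$ under the integral sign. The resulting kernel vanishes for $x$ near $y$, so $h_1$ is smooth. For some $a\geq a_n$, both $\|f_0\|_{n,a}$ and $\|h_1\|_{n+\kappa,a}$ are bounded independently of $h$. Also $\E h_1(Z)=-\E h(Z)$, by (\ref{extend}). Let $(f_1,c_i)$ be the solution given by Theorem \ref{main}(ii) for the test function $h_1$, with $k=n$. Then
\[
\A(f_0-f_1)=h-\E h(Z)+\sum_ic_i\varphi_i,
\]
and the result follows with $b=a+\kappa$.
\end{proof}

We end with two ways of bounding the discrepancy. First, suppose that $W$ has Stein operators $\mathcal B_j$ for which $\A_j-\mathcal B_j$ lies in $D_k$ and has coefficients of modulus at most $\eta$. Then
\[
\Delta_{k,b}(W)\leq C\eta\,\E\br{W}^{b+k}.
\]
The order of $\mathcal B_j$ may exceed that of $\A_j$. When $r=0$ and these moments stay bounded, Corollary \ref{smooth}(ii) thus turns a limit of Stein operators, of the kind considered in \cite[Section 3.2]{gauntgh}, into a limit theorem with the same rate for smooth test functions.

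Second, let $\A$ be as in Corollary \ref{tv}, and let $F\in\mathbb D^\infty$ be a smooth functional of an isonormal Gaussian process. Write $\mathsf D$ for the Malliavin derivative and $\mathsf L^{-1}$ for the pseudo-inverse of the Ornstein--Uhlenbeck generator. Define
\[
G_0=p_0(F),\qquad G_j=p_j(F)+\langle\mathsf DF,-\mathsf D\mathsf L^{-1}G_{j-1}\rangle,\quad1\leq j\leq n.
\]
Applying the formula $\mathrm{Cov}(G,f(F))=\E[f'(F)\langle\mathsf DF,-\mathsf D\mathsf L^{-1}G\rangle]$ of \cite[Theorem 2.9.1]{np} $n$ times gives
\[
\E[\A f(F)]=\sum_{j<n}\E[G_j]\,\E[f^{(j)}(F)]+\E[G_nf^{(n)}(F)].
\]
Hence
\[
\Delta_{n,b}(F)\leq\big(\E\br{F}^{2b}\big)^{1/2}\Big(\sum_{j<n}|\E G_j|+\big\|\E[G_n\,|\,F]\big\|_{L^2}\Big).
\]
The last factor vanishes when $F$ has the law of $Z$, as one sees by taking $f=1,x,\ldots,x^{n-1}$ and then general $f$. Identities of this kind were used in \cite{agg2} to characterise the third and fourth Hermite polynomials of a normal variable. Combined with Corollaries \ref{smooth} and \ref{tv}, they give Malliavin--Stein bounds, with $r$ correction terms, for every real-valued polynomial in finitely many normal variables.

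\appendix

\section{Elementary properties of semialgebraic functions}

The following facts can be found in \cite{bcr, bpr}. A subset of $\R^m$ is \emph{semialgebraic of complexity at most $N$} if it is a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$. No restriction is placed on the coefficients. A real- or complex-valued function is semialgebraic if its graph is, and its complexity is that of its graph. It is \emph{Nash} if it is also real analytic. A \emph{cell} is a set
\[
\{(\omega,t):\omega\in U,\ e_1(\omega)<t<e_2(\omega)\},
\]
where the base $U\subset\R^{m-1}$ is open, connected and semialgebraic, and $e_1<e_2$ are Nash on $U$.

\begin{itemize}
\item[(A1)] Sets and functions defined from semialgebraic ones by first order formulas are semialgebraic. This applies to derivatives, ordered roots of polynomials, and suprema over fibres when these are finite.
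\item[(A2)] Let finitely many semialgebraic subsets of a bounded open semialgebraic set $\Omega$, and finitely many semialgebraic functions on $\Omega$, be given. Up to a nowhere dense semialgebraic set, which has measure zero, $\Omega$ is a finite disjoint union of cells on which the functions are Nash and the indicators of the subsets are constant.
\item[(A3)] Every semialgebraic function $v$ satisfies $R(z,v(z))=0$ for a non-zero polynomial $R$. If $v$ is Nash on a connected open set, then $R$ can be taken irreducible over $\C$.
\end{itemize}

In each case, the number, complexity and degree of the resulting objects are bounded in terms of the dimension, the number and complexity of the given objects and, in (A1), the formula used. Finally, let $Q(z)$ be the leading coefficient of $R$ in its last variable. Cauchy's bound for the roots of a polynomial gives
\begin{equation}\label{loj}
|Q(z)v(z)|\leq C\br{z}^{\deg R}.
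\end{equation}

\end{document}
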